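# Limits of Convex Dual Theory for Two-Layer Convolutional Neural Networks: A Dichotomy for Activation Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed filter size, a wide two-layer ReLU network with weight decay can be trained to global optimality by a convex program of polynomial size. We determine how far this extends to other activations. Assume P ≠ NP. Within a class containing the standard continuous activations, the optimal value at unlimited width can be approximated within a constant factor in polynomial time if and only if the activation is a polynomial plus a multiple of $|t|$. For every other activation, every polylogarithmic factor is NP-hard, already for one image and $2\times2$ filters. For soft-thresholding, GELU, SiLU, softplus, sigmoid and tanh, even a small power of the number of pixels is unattainable. Hence no efficiently solvable convex dual network represents these models, even approximately.

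## I. Introduction

Convex reformulation removes the dependence of training on initialization [1]. Pilanci and Ergen [2] found an exact convex program for two-layer ReLU networks with weight decay. It applies once the width exceeds the number of samples, and it has polynomial size when the input dimension is fixed. Sahiner et al. [3] observed that convolutional denoisers fit this regime, because their input dimension is the size of a filter.

Xiong et al. [4] asked for the same guarantee with soft-thresholding, and proposed a dual network solvable in polynomial time. Their derivation rescales filters while keeping the threshold fixed, which changes the output (Section IV-A). Their question therefore remains, and it has a general form: *which activations admit a tractable reformulation when the filter size is fixed and the width is unlimited?*

Earlier hardness results concern other regimes. Wang and Pilanci [5] treat ReLU, and Bartan and Pilanci [6] treat polynomial activations with weight decay, both in growing dimension. Froese and Hertrich [7] and Bertschinger et al. [8] work in dimension two, but they prescribe the number of ReLUs and use no regularization. Smooth activations are left open in [7]. Doron-Arad and Mossel [9] separate polynomial from piecewise linear activations for deep architectures.

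This paper answers the general question. Unless the activation is a polynomial plus a multiple of $|t|$, some local features can be produced efficiently only by filters of substantial norm. Weight decay then acts as a sparsity penalty. First, we build a linear test that detects such features. Second, we arrange patches so that a cheap network must place these features on planes almost parallel to the coordinate planes. Third, we read a sparse solution of a linear system from those planes.

Two ingredients are borrowed. Encoding variables by ridge-shaped bumps, and constraints by their crossings, comes from [7], [8]. Passing from Label Cover to sparse linear systems follows [10], [11]. The test and the arrangement are what allow us to handle general activations with no bound on the width.

Section II fixes definitions and quotes the results we use. Section III states and proves the main theorems. Section IV applies them to common activations, and Section V concludes. Three supporting proofs are in the Appendix.

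## II. Preliminaries

### A. Notations

Bold letters denote vectors and matrices, $\|\cdot\|$ is the Euclidean norm, and $\mathbf e_a$ is a coordinate vector. The letter $C$ denotes constants that depend only on the activation and the filter size. Finite differences are written
$$\Delta_h^r g(t)=\sum_{l=0}^r(-1)^{r-l}\binom rl g(t+lh).$$
If $g$ is $C^r$ between $t$ and $t+rh$, this equals $h^rg^{(r)}(t')$ at an intermediate point $t'$. Soft-thresholding with a fixed rational $\lambda>0$ is
$$\tau_\lambda(t)=(t-\lambda)_+-(-t-\lambda)_+ .$$

### B. Basic Lemmas and Definitions

A Label Cover instance is a bipartite multigraph with edge set $\mathcal E$, an alphabet $\Sigma$, and a possibly partial map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling satisfies $e=(q,q')$ if $\pi_e$ sends the label of $q$ to that of $q'$. The value is the largest fraction of edges satisfied by one labeling.

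**Lemma 1** (Label Cover [12, Cor. 1.4], [13]). For every $c>0$, it is NP-hard to distinguish value $1$ from value at most $(\log N)^{-c}$ on instances of size $N$ with $|\Sigma|\le N$. Also, for every $t$, a 3-SAT formula of length $s$ reduces in time $s^{O(t)}$ to an instance of value $1$ if it is satisfiable, and of value at most $2^{-\Omega(t)}$ otherwise.

**Lemma 2** (Minimum distance [14, Thm. 1.6], over $\mathbb R$ with exponent $1/2$). For an integer matrix $\mathbf H$ with $n_0$ columns, let $d(\mathbf H)$ be the least support size of a nonzero real vector in its kernel, or $\infty$ if there is none. Given $\mathbf H$ and $k_0$, it is NP-hard to distinguish $d(\mathbf H)\le k_0$ from $d(\mathbf H)>\sqrt{n_0}\,k_0$.

Lemma 2 comes from a recent preprint. It is needed for Theorem 2, but not for Theorem 1.

**Lemma 3** (Hyperplane arrangements [15], as used in [2]). Fix $d$. Given $\mathbf Y\in\mathbb Q^{I\times d}$, one can list in polynomial time diagonal $\pm1$ matrices $\mathbf D_i$ whose cones $\{\mathbf w:\mathbf D_i\mathbf Y\mathbf w\ge0\}$ cover $\mathbb R^d$.

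**Definition 1** (Admissible activation). A continuous function $\sigma:\mathbb R\to\mathbb R$ is *admissible* if:

- (A1) finitely many points divide $\mathbb R$ into closed intervals on each of which $\sigma$ is $C^2$;
- (A2) for some $r\ge2$, $\sigma$ is $C^r$ for large $|t|$, with $\sigma^{(r)}(t)=O(1/|t|)$;
- (A3) at rational $t$, $\sigma(t)$ can be computed within $2^{-\ell}$ in time polynomial in $\ell$ and the length of $t$.

These conditions give $|\sigma'(t)|\le C(1+|t|)^{r-1}$. Treating bounded and large $t$ separately, they also give
$$|\Delta_s^r\sigma(t)|\le C|s|\qquad(t\in\mathbb R,\ |s|\le1).\tag{1}$$

**Definition 2** (Two subclasses). An admissible $\sigma$ is *exceptional* if $\sigma(t)=P(t)+c|t|$ for a polynomial $P$ and a real $c$. It is *of analytic type* if it is not affine and extends holomorphically to a strip around $\mathbb R$ on which $|\sigma''(\zeta)|\le Ce^{-a|\operatorname{Re}\zeta|}$ for some $a>0$.

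**Definition 3** (Three-term system). A *three-term system of size $n$* has unknowns $\xi_{a,i}$, with class $a\in\{1,2,3\}$ and index $1\le i\le n$. It has between $1$ and $n$ equations $e$, each of the form
$$\sum_{a\in J_e}\xi_{a,i_a(e)}=\kappa_e,\qquad \emptyset\ne J_e\subseteq\{1,2,3\},\quad\kappa_e\in\{0,1\}.$$
Put $i_a(e)=0$ for $a\notin J_e$, and let $\mathbf d_e\in\{0,1\}^3$ be the indicator of $J_e$. An *$\varepsilon$-solution* satisfies each equation within $\varepsilon$. Only class 1 is charged:
$$\operatorname{cost}_0(\xi)=\#\{i:\xi_{1,i}\ne0\},\qquad \operatorname{cost}_{2/3}(\xi)=\sum_i\varphi(\xi_{1,i}).$$
Here $\varphi(t)=\min\{1,|t|^{2/3}\}$, which is subadditive. The size $n$ can always be increased by adding unused unknowns.

## III. Model and Theory

### A. Model

We use the model of [3], [4]: an $m\times m$ convolution, an activation $\sigma$, and a $1\times1$ convolution. The rows of $\mathbf Y\in\mathbb Q^{I\times m^2}$ are the patches of a zero-padded image with $I$ pixels. The label is $\mathbf x\in\mathbb Q^I$, and $\beta>0$ is a rational input. Define
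$$p_K^*=\min_{\mathbf u_k,v_k}\Big\|\sum_{k=1}^K v_k\,\sigma(\mathbf Y\mathbf u_k)-\mathbf x\Big\|^2+\beta\sum_{k=1}^K\big(\|\mathbf u_k\|^2+v_k^2\big),\qquad p^*=\inf_Kp^*_K.\tag{2}$$
We call $E_k=\|\mathbf u_k\|^2+v_k^2$ the *energy* of neuron $k$, and write $E=\sum_kE_k$.

A *$\Gamma$-approximation* is a polynomial-time algorithm that, given an instance and a rational tolerance $\zeta>0$, returns a number in $[p^*,\Gamma p^*+\zeta]$. An exact convex dual that can be built and solved in polynomial time is a $1$-approximation.

### B. Theoretical Analysis

**Theorem 1** (Main theorem). Let $\sigma$ be admissible, and fix $m\ge2$.

(a) If $\sigma$ is exceptional, then (2) has a $C$-approximation.

(b) Otherwise, for every $c>0$, there is no $(\log I)^c$-approximation unless P = NP. For every $0<c<1$, there is no $2^{(\log I)^{c}}$-approximation unless NP has quasi-polynomial-time algorithms.

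**Theorem 2** (Polynomial factors). Let $\sigma$ be $\tau_\lambda$ or of analytic type, and fix $m\ge2$. There is $c>0$ such that (2) has no $I^c$-approximation unless P = NP.

*Remark.* The lower bounds also hold for $p^*_K$ at every width $K\ge I$, the range in which ReLU networks have a convex dual. In Theorem 1(b), all numerators and denominators in the hard instances are polynomially bounded.

The derivation has five parts.

1. Theorem 3: convex programs for exceptional activations.
2. Theorem 4: hard three-term systems.
3. Theorem 5: tests that are insensitive to small filters.
4. Theorem 6: an arrangement that discards oblique filters.
5. Theorem 7: conversion of a three-term system into an image.

**Theorem 3.** Let $\sigma(t)=\sum_{j\in J}c_jt^j+c|t|$, with all $c_j\ne0$. For $\varrho>0$, consider the convex program
$$V(\varrho)=\min\Big\|\sum_i\mathbf D_i\mathbf Y(\mathbf w_i-\mathbf w_i')+\sum_{j\in J}P_j(\mathbf Y)-\mathbf x\Big\|^2+\beta\sum_i(\|\mathbf w_i\|+\|\mathbf w_i'\|)+\beta\varrho^2 .$$
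The vectors $\mathbf w_i,\mathbf w_i'$ range over the $i$th cone of Lemma 3, and are omitted if $c=0$. Each $P_j$ ranges over homogeneous polynomials of degree $j$, applied to each patch. For $j\ge1$, its coefficients are bounded by $\varrho^{j+1}$ in absolute value. Solving this program for polynomially many values of $\varrho$ gives a $C$-approximation.

The proof is in Appendix A. We now turn to the lower bounds.

**Theorem 4.**

(i) From a Label Cover instance one can construct in polynomial time a three-term system, an integer $k\ge1$, and $\varepsilon$ with $1/\varepsilon$ polynomially bounded, such that:

- if the value is $1$, some solution has entries in $[-1,1]$ and $\operatorname{cost}_0\le k$;
- if the value is at most $\delta\le10^{-6}$, every $\varepsilon$-solution has $\operatorname{cost}_{2/3}>\delta^{-1/6}k/20$.

(ii) From an instance of Lemma 2 of length $\ell$ one can construct in polynomial time a list of three-term systems, an integer $1\le k\le\ell^4$, and positive rationals $B,\varepsilon$, such that:

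- in the first case of Lemma 2, some system has a solution with entries in $[-B,B]$ and $\operatorname{cost}_0\le k$;
- in the second case, every $\varepsilon$-solution of every system has $\operatorname{cost}_0>\ell k$.

The proof is in Appendix B.

Each unknown will be the amplitude of a bump formed by $r+1$ neurons. For a rational step $h\in(0,1]$ and a scale $\rho\in[1,4]$, put
$$\chi_\rho(t)=\sum_{l=0}^r(-1)^{r-l}\binom rl\sigma\big(\rho(t+lh)\big).$$
By (A2), $|\chi_\rho(t)|\le C/|t|$ for $|t|\ge C$.

A *probe of magnitude $M\ge1$* is a list of rational nodes $(\rho_j,t_j)\in[1,4]\times[-M,M]$ with real coefficients $c_j$ such that
$$\sum_j|c_j|\le M,\qquad\sum_jc_j\chi_{\rho_j}(t_j)=1,\qquad\sum_{j:\rho_j=\rho}c_jt_j^{\,q}=0\quad(\text{all }\rho,\ 0\le q<r).\tag{3}$$
Its *response* to a neuron with offset $t$ and slope $s$ is
$$G(t,s)=\sum_jc_j\,\sigma\big(\rho_j(t+st_j)\big).$$
The last condition in (3) gives $G(t,0)=0$. With Taylor's formula and (A2), it also gives
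$$|G(t,s)|\le CM(M|s|)^r/|t|\qquad\text{for }|t|\ge2M|s|+C.\tag{4}$$
On a box $|t|,|s|\le X$, the Lipschitz constant of $G$ is bounded by a polynomial in $M$ and $X$.

**Theorem 5.** In each case below, there are constants $h$ and $C_0\ge1$, depending only on $\sigma$, and probes satisfying
$$|G(t,s)|\le(C_0|s|)^p+\eta|s|\qquad(t\in\mathbb R,\ |s|\le1).\tag{5}$$

(i) If $\sigma$ is admissible and not exceptional, one can take $p=2$ and any $\eta\in(0,1)$, with $O(1/\eta)$ nodes and $M\le C$.

(ii) If $\sigma$ is of analytic type, one can take $r=2$, $\eta=0$ and any integer $p\ge2$, with $p^{O(1)}$ nodes, all $\rho_j=1$, and $M\le2^{Cp^2}$.

The nodes can be listed in time polynomial in their number.

The proof is in Appendix C. The coefficients $c_j$ appear only in the analysis, so they never need to be computed.

Next we place many copies of each equation in $\mathbb R^3$. Fix a system of size $n$ and an integer $T\ge1$, and put
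$$T_1=nT,\qquad T_2=T_3=T,\qquad Q=3T_1^5+1.$$
We need sets $A_a\subseteq\{1,\dots,Q\}$ with $|A_a|=T_a$ and the following property.

> (∗) For $a\ne a'$, three points of $A_a\times A_{a'}$ are never collinear if their first coordinates are distinct and their second coordinates are distinct.

Such sets can be built greedily in polynomial time. When we add an element to one set, each ordered pair in that set and ordered triple in another set forbids one value. Including the elements already chosen, at most $2T_1^5+T_1<Q$ values are excluded.

Take parameters
$$W\ge1,\qquad L\ge5W,\qquad R\ge4QLn,\qquad\mu=4QW/R,$$
so that $\mu Ln\le W$. For a *site* $\omega=(\alpha_1,\alpha_2,\alpha_3)\in A_1\times A_2\times A_3$ and an equation $e$, define $\mathbf z(\omega,e)\in\mathbb R^3$ by
$$z_a(\omega,e)=R\alpha_a+L\,i_a(e).$$
Distinct pairs $(\alpha,i)$ with $0\le i\le n$ give values $R\alpha+Li$ at least $L$ apart.

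Consider an affine function $\mathbf w^\top\mathbf z+b$ with $\mathbf w\ne0$.

- It *touches* $(\omega,e)$ if $|\mathbf w^\top\mathbf z(\omega,e)+b|\le W\|\mathbf w\|_\infty$. It touches $\omega$ if this holds for some $e$.
- It is *aligned with axis $a$* if $|w_{a'}|\le\mu\|\mathbf w\|_\infty$ for both $a'\ne a$. It is *oblique* if it is aligned with no axis.

**Theorem 6.** Assign nonnegative masses, of total $F$, to finitely many such functions. There is a site $\omega$ at which:

1. the oblique functions touching $\omega$ have total mass at most $6nF/T^2$;
2. the functions aligned with axis 1 and touching $\omega$ have total mass at most $3F/T_1$;
3. if a function aligned with axis $a$ touches $(\omega,e)$ and $(\omega,e')$, then $i_a(e)=i_a(e')$.

*Proof.* Normalize a function so that $|w_a|=\|\mathbf w\|_\infty=1$, and choose $\omega$ uniformly.

Suppose the function is oblique, with $|w_{a'}|>\mu$ and $a'\neq a$. Fix $e$ and the remaining coordinate of $\omega$. The touched pairs $(\alpha,\alpha')\in A_a\times A_{a'}$ satisfy
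$$w_a\alpha+w_{a'}\alpha'=\text{const}+\epsilon,\qquad|\epsilon|\le W/R.$$
Two distinct pairs cannot share $\alpha'$, since $2W/R<1$. They cannot share $\alpha$, since $2W/R<|w_{a'}|$.

If there were three pairs, (∗) would make their collinearity determinant $D$ a nonzero integer. Eliminating $w_a$ gives
$$|w_{a'}D|=\big|(\alpha^{(2)}-\alpha^{(1)})(\epsilon^{(3)}-\epsilon^{(1)})-(\alpha^{(3)}-\alpha^{(1)})(\epsilon^{(2)}-\epsilon^{(1)})\big|\le4QW/R=\mu,$$
a contradiction. So there are at most two pairs. Summing over $e$, the function touches $\omega$ with probability at most $2n/T^2$.

Now suppose it is aligned with axis $a$. Let it touch $(\omega,e)$ and $(\omega',e')$, where $\omega$ and $\omega'$ agree outside coordinate $a$. Then
$$|z_a(\omega,e)-z_a(\omega',e')|\le2W+2\mu Ln\le4W<L.$$
Hence $\omega=\omega'$ and $i_a(e)=i_a(e')$. This proves property 3 at every site, and shows that the function touches $\omega$ with probability at most $1/T_a$.

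By Markov's inequality, each of properties 1 and 2 fails with probability at most $1/3$. ∎

We can now build the image.

**Theorem 7.** Consider either of the following settings.

(i) $\sigma$ is admissible and not exceptional, $B=1$, and $\operatorname{cost}=\operatorname{cost}_{2/3}$.

(ii) $\sigma$ is $\tau_\lambda$ or of analytic type, $B\ge1$, and $\operatorname{cost}=\operatorname{cost}_0$.

From a three-term system of size $n$ and $\varepsilon\in(0,1)$, one can construct an instance of (2) and a rational $U>0$ with these properties.

- *Completeness.* If some solution has entries in $[-B,B]$ and $\operatorname{cost}_0\le k$, where $k\ge1$, then $p_K^*\le CkU$ for all $K\ge I$.
- *Soundness.* If a network of any width has objective at most $gU$, where $g\le n$, then some $\varepsilon$-solution has cost at most $Cg$.

The construction takes time polynomial in $n$ and $1/\varepsilon$ in setting (i), and in $n$ and $\log(B/\varepsilon)$ in setting (ii).

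*Proof.* Throughout, put
$$\varepsilon_0=\varepsilon/(10B),\qquad\Lambda=nT_1=n^2T,\qquad U=\beta T_1 .$$
A network as in the soundness statement has $E\le gT_1\le\Lambda$. Each of its residuals is at most $\sqrt{\beta\Lambda}$ in absolute value.

**Step 1: Layout.** We will specify a list of vectors $\mathbf y\in\mathbb Q^4$ with labels. Write them as $2\times2$ blocks in one row of an image, separated from each other and from the border by $m$ zero pixels. The top-left $2\times2$ entries of a patch are its coordinates $1,\dots,4$.

Call a patch *principal* if its fourth coordinate lies on the fourth pixel of a block. It then equals that block padded with zeros, and receives the block's label. All other patches are *idle* and receive the label $0$. The number $I$ is proportional to the number of blocks.

Steps 2–4 treat setting (i) and analytic type together. Step 5 treats $\tau_\lambda$ in setting (ii).

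**Step 2: Parameters.** Put $\gamma(\theta)=C_0(2C_0\theta)^{p-1}$. We need $\theta_1,\theta_2\in(0,\frac12]$, an integer $T\ge3(r+1)n$, and $\eta\ge0$ such that
$$\gamma(\theta_1)\le\varepsilon_0,\qquad 6n^3/T\le\theta_1^2,\qquad\Lambda\gamma(\theta_2)\le\varepsilon_0,\qquad\eta\le\min\{\varepsilon_0/\Lambda,\ \theta_2/2\}.\tag{6}$$
In setting (i), take $p=2$ and choose $\theta_1,T,\theta_2$ and $\eta>0$ in this order. For analytic type, take $\theta_1=\theta_2=1/(4C_0)$ and $\eta=0$. Then choose $T$, and finally $p=O(\log(\Lambda/\varepsilon_0))$.

Take the probe from Theorem 5. For each site $\omega$, equation $e$ and node $j$, include the block
$$\mathbf y=\rho_j\big(\mathbf z(\omega,e)+t_j\mathbf d_e,\ S\big)\quad\text{with label}\quad\kappa_e\chi_{\rho_j}(t_j)/B,\tag{7}$$
the label being rounded within $\delta$. This determines $I$. Put $\varepsilon_1=\varepsilon_0\theta_2/\Lambda$, and choose the remaining parameters in the following order.

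1. Set $\beta=\varepsilon_0^2/(M^2\Lambda)$, and take $\delta>0$ with $4I\delta^2\le\beta$.
2. Using (4), take $W$ so that $|G(t,s)|\le\varepsilon_1$ whenever $|t|\ge W\theta_2/2$ and $|s|\le2\sqrt\Lambda$.
3. Take $L\ge5W$ so that $|\chi_\rho(t)|\le\delta/(3nT_1)$ whenever $|t|\ge L-M$.
4. Take $R\ge4QLn$ so large that, within the box $|t|\le3W\sqrt\Lambda$, $|s|\le2\sqrt\Lambda$, changing each argument by at most $2\mu Ln\sqrt\Lambda$ changes $G$ by at most $\varepsilon_1$.
5. Put $Z=4(RQ+Ln+M)$. Using (1), take $S\ge Z+r$ so that $|\Delta_s^r\sigma(t)|\le\delta/(3nT_1)$ for all $t$ and all $|s|\le Z/S$.

All these parameters and their reciprocals can be bounded by a fixed polynomial in $I$, $M$, $1/\theta_2$ and $1/\varepsilon_0$. With (A3), this gives the stated running times.

**Step 3: Completeness.** Take a nonzero $\xi_{a,i}$ and $\alpha\in A_a$, and put $z_0=R\alpha+Li$. For each such choice, use the neurons
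$$\mathbf u=\mathbf e_a+\frac{lh-z_0}{S}\,\mathbf e_4,\qquad v=(-1)^{r-l}\binom rl\frac{\xi_{a,i}}B,\qquad l=0,\dots,r.$$
Each group has energy at most $C$. There are at most $\min\{k,n\}T_1+2nT\le3nT_1$ groups. Thus $E\le CkT_1$, and the width is at most $T_1T^2\le I$.

At a principal patch $\rho(\mathbf z,S)$, a group outputs $\xi_{a,i}\chi_\rho(z_a-z_0)/B$. At the patch (7), the groups with $a\in J_e$ and $(\alpha,i)=(\alpha_a,i_a(e))$ together give exactly the unrounded label. Every other group has $|z_a-z_0|\ge L-M$, so these contribute at most $\delta$ in total.

At an idle patch we have $|y_4|\le Z$. A group outputs $\xi_{a,i}/B$ times an $r$th difference of $\sigma$ with step $hy_4/S$. The total output is at most $\delta$ in absolute value.

The loss is therefore at most $4I\delta^2\le\beta$, and the objective is at most $CkU$.

**Step 4: Soundness.** For neuron $k$, let $\mathbf w_k$ consist of the first three entries of $\mathbf u_k$, and let $b_k=Su_{k,4}$. Apply Theorem 6, with masses $E_k$, to the neurons with $\|\mathbf w_k\|>\theta_2$. Fix the resulting site $\omega$, and put
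$$G_k(e)=G\big(\mathbf w_k^\top\mathbf z(\omega,e)+b_k,\ \mathbf w_k^\top\mathbf d_e\big).$$
Sum the outputs at the patches (7) with coefficients $c_j$. By (3),
$$\Big|\sum_kv_kG_k(e)-\kappa_e/B\Big|\le M\big(\sqrt{\beta\Lambda}+\delta\big)\le2\varepsilon_0.\tag{8}$$

If $\|\mathbf w_k\|\le\theta\le\frac12$, then $|\mathbf w_k^\top\mathbf d_e|\le2\theta$ and $|v_k||\mathbf w_k^\top\mathbf d_e|\le E_k$. So (5) gives
$$|v_kG_k(e)|\le E_k\big(\gamma(\theta)+\eta\big).$$
Discard the neurons with $\|\mathbf w_k\|\le\theta_2$. Of the others, discard the oblique ones that touch $\omega$. These have total energy at most $6n\Lambda/T^2\le\theta_1^2$, so each has $\|\mathbf w_k\|\le\theta_1$. By (6), all discarded neurons together contribute at most
$$\Lambda\gamma(\theta_2)+\gamma(\theta_1)+\Lambda\eta\le3\varepsilon_0$$
to the sum in (8).

The remaining neurons satisfy $\sum|v_k|\le\Lambda/\theta_2$ and $\|\mathbf w_k\|_\infty\ge\theta_2/2$. By the choice of $W$, we have $|G_k(e)|\le\varepsilon_1$ unless neuron $k$ touches $(\omega,e)$.

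A remaining neuron that touches $\omega$ is aligned with some axis $a$. Choose an equation $e_k$ that it touches, and say that the neuron has *type* $(a,i)$, where $i=i_a(e_k)$. Put $\bar t_k=\mathbf w_k^\top\mathbf z(\omega,e_k)+b_k$, so that $|\bar t_k|\le W\sqrt\Lambda$. For any equation $e$ there are two cases.

- If $i_a(e)\ne i$, the neuron does not touch $(\omega,e)$, by property 3 of Theorem 6.
- If $i_a(e)=i$, the arguments of $G_k(e)$ differ from $(\bar t_k,\ w_{k,a}d_{e,a})$ by at most $2\mu Ln\sqrt\Lambda$ each. So $G_k(e)$ is within $\varepsilon_1$ of $G(\bar t_k,w_{k,a})$ when $i\ge1$, and of $G(\bar t_k,0)=0$ when $i=0$.

For $i\ge1$, define
$$\xi_{a,i}=B\sum_{k\text{ of type }(a,i)}v_k\,G(\bar t_k,w_{k,a}).\tag{9}$$
Each equation then holds within $B(2\varepsilon_0+3\varepsilon_0+\varepsilon_1\Lambda/\theta_2)=6B\varepsilon_0<\varepsilon$.

It remains to bound the cost. The neurons contributing to class 1 have total energy at most $3E/T_1\le3g$.

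For analytic type, each has energy at least $\theta_2^2$, which is a constant. Hence $\operatorname{cost}_0(\xi)\le Cg$.

In setting (i), we claim that $\varphi(v_kG(\bar t_k,w_{k,1}))\le CE_k$. This is clear when $E_k\ge1$. When $E_k<1$, use (5) and $\eta\le\theta_2/2\le|w_{k,1}|$ to get
$$|v_kG(\bar t_k,w_{k,1})|\le2C_0^2|v_k|w_{k,1}^2\le2C_0^2E_k^{3/2}.$$
The claim follows, and subadditivity gives $\operatorname{cost}_{2/3}(\xi)\le Cg$.

**Step 5: Soft-thresholding.** Take $T\ge9n$ with $T>48n^3/\lambda^2$, and set $W=3$ and $L=15$. Take $R\ge4QLn$ with $4\mu Ln\Lambda/\lambda\le\varepsilon_0$. Put $S=4(RQ+Ln+1)$, and take $\beta$ with $(4S/\lambda)\sqrt{\beta\Lambda}\le\varepsilon_0$. The blocks are
$$\big((\mathbf z(\omega,e)+j\mathbf d_e)/S,\ 1\big),\qquad j\in\{-1,0,1\}.$$
The label is $\lambda\kappa_e/(2SB)$ for $j=0$, and $0$ otherwise.

For completeness, replace each group of Step 3 by the three neurons
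$$\mathbf u=\frac\lambda2\mathbf e_a+\lambda\Big(1-\frac{z_0+l}{2S}\Big)\mathbf e_4,\qquad l=-1,0,1,$$
with output weights $(1,-2,1)\,\xi_{a,i}/B$. At a principal patch $(\mathbf z/S,1)$, this group outputs
$$\frac{\lambda\,\xi_{a,i}}{2SB}\big(1-|z_a-z_0|\big)_+ .$$
At an idle patch, $|y_a|\le1$ and $|y_4|\le\frac14$, so $|\mathbf u^\top\mathbf y|<\lambda$ and the output is zero. The loss vanishes. The energy and width are bounded as in Step 3.

For soundness, principal patches have norm at most $2$. A neuron that is nonzero on one of them has $\|\mathbf u_k\|>\lambda/2$. Split each such neuron into its two ReLU terms. On principal patches, $2S/\lambda$ times the network output becomes
$$f(\mathbf z)=\sum_k\tilde v_k(\mathbf w_k^\top\mathbf z+b_k)_+ .$$
This sum has at most $8E/\lambda^2$ terms, and $\sum|\tilde v_k|\|\mathbf w_k\|\le2E/\lambda$.

At $\mathbf z=\mathbf z(\omega,e)$, the quantity $f(\mathbf z)-\frac12f(\mathbf z+\mathbf d_e)-\frac12f(\mathbf z-\mathbf d_e)$ is within $\varepsilon_0$ of $\kappa_e/B$. It equals $\sum_k\tilde v_kG_k(e)$, where now
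$$G(t,s)=-\tfrac12(|s|-|t|)_+ .$$
A term contributes zero unless $\mathbf w_k\ne0$ and it touches $(\omega,e)$.

Apply Theorem 6 with unit masses. At the resulting site, the number of touching oblique terms is at most $48n^3/(\lambda^2T)<1$, so there are none. Define $\xi$ by (9), with $\tilde v_k$ in place of $v_k$.

The function $G$ is $\frac12$-Lipschitz in each argument. The replacements made in Step 4 therefore cause a total error of at most $2\mu Ln\sum|\tilde v_k|\|\mathbf w_k\|\le\varepsilon_0$. So $\xi$ is an $\varepsilon$-solution, and
$$\operatorname{cost}_0(\xi)\le24E/(\lambda^2T_1)\le Cg.\qquad∎$$

*Proof of Theorems 1 and 2.* Theorem 1(a) is Theorem 3.

For Theorem 1(b), apply Theorem 4(i) with soundness $\delta$, and enlarge $n$ so that $n\ge\delta^{-1/6}k$. Then apply Theorem 7(i). Value $1$ gives $p^*\le p_K^*\le CkU$ for all $K\ge I$. Value at most $\delta$ gives $p_K^*\ge p^*\ge\delta^{-1/6}kU/C$.

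An approximation with factor below $\delta^{-1/6}/C$, run with tolerance $U$, separates these cases. The first part of Lemma 1 has $\log I=O(\log N)$, and so excludes every power of $\log I$. In the second part, take $t=\lceil(\log s)^A\rceil$. Then $\log I=O((\log s)^{A+1})$ and the gap is $2^{\Omega(t)}$. This exceeds $2^{(\log I)^c}$ for large $s$ once $A/(A+1)>c$.

For Theorem 2, apply Theorem 7(ii) to each system from Theorem 4(ii), with $n\ge\ell k$. In the first case of Lemma 2, some resulting instance has $p^*\le p_K^*\le CkU$. In the second, every instance has $p^*\ge\ell kU/C$. Since $I\le\ell^{O(1)}$, an $I^c$-approximation with small enough $c$ separates the two cases. ∎

## IV. Results for Common Activations

The table classifies standard activations, with any parameters taken to be rational. It assumes P ≠ NP and a fixed $m\ge2$.

| Activation | Approximability of (2) |
|---|---|
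| ReLU, leaky ReLU | Exact, by the method of [2], [3] |
| Polynomial plus a multiple of $\lvert t\rvert$ | Within a constant |
| ELU, SELU, softsign, ReLU6, hard tanh, hard swish, squared ReLU | Not within any power of $\log I$ |
| Soft-thresholding, GELU, SiLU, softplus, sigmoid, tanh | Not within $I^c$, for some $c>0$ |

A globally Lipschitz exceptional activation with $\sigma(0)=0$ has the form $at+c|t|$. Among such Lipschitz activations, only the leaky ReLU family is tractable.

### A. The Dual Network for Soft-Thresholding

Theorem 2 of [4] restricts the filters to $\|\mathbf u_k\|\le1$, using the identity $\tau_\lambda(\epsilon t)=\epsilon\tau_\lambda(t)$. The correct identity is $\tau_\lambda(\epsilon t)=\epsilon\tau_{\lambda/\epsilon}(t)$.

For example, take one pixel of value $1$, with label $3$, $\lambda=1$ and $\beta=0.1$. Every restricted filter outputs zero, so the restricted value is $9$. In the original problem, $u=2$ and $v=3$ give the value $1.3$. By our Theorem 2, no corrected derivation can restore the polynomial-time conclusion of [4] unless P = NP.

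### B. Biases

Biases do not help smooth activations. Step 4 never bounds the offset $b_k$, and when all $\rho_j=1$, a bias only changes that offset. The probes for analytic type have this form. For a nonpolynomial admissible $\sigma\in C^1$, Appendix C gives such a probe as well. The corresponding lower bounds therefore hold with biases, whether or not they are penalized.

For soft-thresholding, unpenalized biases change the answer. Let $p^*_{\rm ST}$ and $p^*_{\rm ReLU}$ be the optimal values with such biases, at unlimited width. Then
$$p^*_{\rm ST}\le p^*_{\rm ReLU}\le2p^*_{\rm ST}.$$
The second inequality follows by splitting $\tau_\lambda$ into two ReLUs. For the first, replace a ReLU neuron $(\mathbf u,b,v)$ by $N$ soft-thresholding neurons $(\mathbf u/\sqrt N,\ \lambda+b/\sqrt N,\ v/\sqrt N)$. The energy is unchanged, and for large $N$ so is the output on the data.

## V. Conclusion

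At fixed filter size and unlimited width, weight-decay training is approximable within a constant exactly for activations of the form $P(t)+c|t|$, assuming P ≠ NP and admissibility. For the others, a tractable convex reformulation needs a different model, a different regularizer, or assumptions on the data.

These are worst-case results, and they do not predict the behavior of training on natural images. We leave open the case of $1\times1$ filters, the best exponent in Theorem 2, and whether a polynomial factor is hard for every nonexceptional activation.

## VI. Appendix

### A. Proof of Theorem 3

The dilates $\sigma(\rho t)$, $\rho\in\mathbb R$, span the space with basis $\{t^j:j\in J\}$, together with $|t|$ if $c\ne0$. Indeed, a linear functional that annihilates all dilates gives a linear relation among the functions $\rho^j$ and $|\rho|$, so it is zero.

Each basis function is thus a fixed finite combination of dilates. A neuron having a basis function as its activation can therefore be replaced by $\sigma$-neurons with at most $C$ times its energy.

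*From the program to a network.* Take a feasible point.

- The term $\mathbf D_i\mathbf Y\mathbf w_i=|\mathbf Y\mathbf w_i|$ is one $|t|$-neuron of energy $2\|\mathbf w_i\|$. The same holds for $\mathbf w_i'$.
- For $j\ge1$, expand $P_j$ in a fixed basis of powers $(\mathbf e^\top\mathbf y)^j$ with $\|\mathbf e\|=1$. A term with coefficient $a$ is one $t^j$-neuron of energy $2|a|^{2/(j+1)}\le C\varrho^2$.
- If $0\in J$, then $\sigma(0)\ne0$. Any constant is obtained with arbitrarily small energy from many neurons with $\mathbf u=0$.

Hence $p^*\le CV(\varrho)$ for every $\varrho$.

*From a network to the program.* Assign each $\mathbf u_k$ to a cone containing it. Add $|cv_k|\mathbf u_k$ to $\mathbf w_i$ or $\mathbf w_i'$, according to the sign of $cv_k$. The norms of these vectors sum to at most $|c|E$.

Put $P_j(\mathbf y)=c_j\sum_kv_k(\mathbf u_k^\top\mathbf y)^j$. For $j\ge1$, its coefficients are at most $CE^{(j+1)/2}$. This point has the same output as the network, and it is feasible whenever $\varrho\ge C\sqrt E$.

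Only networks with $\beta E\le\|\mathbf x\|^2$ matter. Given $\zeta'>0$, let $\varrho$ run through the powers of two from below $\sqrt{\zeta'/\beta}$ to above $C\|\mathbf x\|/\sqrt\beta$. There are polynomially many, and $\min_\varrho V(\varrho)\le Cp^*+\zeta'$.

Each program has rational polyhedral constraints, a convex objective, and a minimizer in an explicitly bounded ball. The ellipsoid method solves it within $\zeta'$ in polynomial time. Return $C$ times the least value found, with $\zeta'$ a small constant multiple of $\zeta$. ∎

### B. Proof of Theorem 4

*Three-term form.* Let $\mathbf A\boldsymbol\xi=\boldsymbol\kappa$ have at most $N$ rows and columns, with entries of $\mathbf A$ in $\{0,\pm1,\pm2\}$ and entries of $\boldsymbol\kappa$ in $\{0,1\}$. Its unknowns form class 1. Write each row as a sum of at most $2N$ terms $\pm\xi_i$.

For each row, start with a new class-2 unknown $y$ and the equation $y=0$. For each term, introduce $y'$ in class 3 and $y''$ in class 2, and impose
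$$\begin{aligned}y+y'+\xi_i&=0,& y'+y''&=0&&\text{for a term }+\xi_i,\\ y+y'&=0,& y'+y''+\xi_i&=0&&\text{for a term }-\xi_i.\end{aligned}$$
Then $y''=y\pm\xi_i$, and we continue with $y''$ in place of $y$. The last equation sets the final unknown equal to the right-hand side of the row.

An exact solution extends to the new system, with auxiliary entries equal to partial row sums up to sign. An $\varepsilon$-solution satisfies each original row within $(4N+2)\varepsilon$.

*Part (i).* Use an unknown $\xi_{e,q,i}$ for each edge $e$, endpoint $q$ and label $i$. Impose
$$\sum_i\xi_{e,q,i}=1,\qquad\xi_{e,q,i}=\xi_{e',q,i}\quad(q\in e\cap e'),\qquad\sum_{i:\pi_e(i)=j}\xi_{e,q,i}=\xi_{e,q',j}\quad(e=(q,q')).$$
Convert this system to three-term form, and put $k=2|\mathcal E|$. Choose $\varepsilon$ so that the original rows hold within $1/(16|\Sigma|)$.

A labeling that satisfies all edges gives a $0/1$ solution with $k$ nonzero entries. Its partial row sums lie in $\{0,\pm1\}$.

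Conversely, suppose an $\varepsilon$-solution has $\operatorname{cost}_{2/3}\le g|\mathcal E|$, where $g=\delta^{-1/6}/10\ge1$. Call an edge *good* if its unknowns cost at most $2g$. At least half the edges are good. For each vertex $q$ on a good edge, choose one such edge $e(q)$, and put
$$\mathcal L_q=\{i:|\xi_{e(q),q,i}|\ge(16g)^{-3}\}.$$
Then $|\mathcal L_q|\le2g(16g)^2=512g^3$, and
$$\sum_{i\notin\mathcal L_q}|\xi_{e(q),q,i}|\le(16g)^{-1}\cdot2g=\tfrac18 .$$
For any other edge at $q$, the corresponding sum is at most $3/16$.

Let $e=(q,q')$ be good. The first family of equations gives $\sum_{j\in\mathcal L_{q'}}\xi_{e,q',j}\ge3/4$. The third then gives
$$\sum_{i:\pi_e(i)\in\mathcal L_{q'}}\xi_{e,q,i}\ge\tfrac{11}{16}>\tfrac3{16}.$$
So some $i\in\mathcal L_q$ has $\pi_e(i)\in\mathcal L_{q'}$. Choosing labels uniformly from the lists satisfies an expected fraction of at least
$$\tfrac12(512g^3)^{-2}=2^{-19}10^6\,\delta>\delta$$
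of the edges. This is a contradiction.

*Part (ii).* We may assume $2\le n_0\le\ell$ and $1\le k_0\le n_0$, and that the entries of $\mathbf H$ are below $2^\ell$ in absolute value. Let $t$ be least with $n_0^t\ge\ell^2$, so that $n_0^t\le\ell^3$.

Consider arrays indexed by $\{1,\dots,n_0\}^t$ whose axis-parallel lines all lie in $\ker\mathbf H$. This tensor code has minimum distance $d(\mathbf H)^t$. Replace each unknown by $\ell$ copies linked by $\xi^{(j+1)}=2\xi^{(j)}$, and expand the coefficients in binary. All coefficients now lie in $\{0,\pm1,\pm2\}$, and every support size is multiplied by $\ell$.

Put $k=\ell k_0^t\le\ell^4$. The least nonzero support size is at most $k$ in the first case of Lemma 2, and greater than $\ell k$ in the second. For each unknown, form one system by adding the equation that this unknown equals $1$. Let $N$ bound the numbers of rows and columns, and convert each system to three-term form.

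In the first case, one of the systems has a solution supported on at most $k$ linearly independent columns. By Cramer's rule its entries are at most $(4N)^N$ in absolute value. So $B=2N(4N)^N$ also bounds the partial sums.

In the second case, $\boldsymbol\kappa$ is outside the span of any $\ell k$ or fewer columns. Its squared distance from such a span is a ratio of positive integer Gram determinants. By Hadamard's inequality, the denominator is at most $(4N)^N$. The distance in the maximum norm is therefore at least $(4N)^{-N}$. Taking $\varepsilon=(4N)^{-N}/(4N+3)$ completes the proof. ∎

### C. Proof of Theorem 5

*Part (i).* Define
$$\psi(t)=\sigma(2t)-2\sigma(t),\qquad\Phi(t)=\int_1^2\psi(\rho t)\,d\rho,\qquad\Phi_D(t)=\frac1D\sum_{i=0}^{D-1}\psi\big((1+i/D)\,t\big).$$
Both one-sided derivatives of $\psi$ at $0$ vanish. Thus $\psi$ has no kink at $0$, and averaging spreads out its other kinks.

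We first show that $\Phi$ is not a polynomial. Suppose it is, and let $\Psi$ be an antiderivative of $\psi$. Then $\Psi(2t)-\Psi(t)=t\Phi(t)$. This functional equation has a polynomial solution. Any two continuous solutions differ by a constant, since their difference is invariant under halving $t$. So $\psi$ is a polynomial, with no linear term.

The map $P\mapsto P(2t)-2P(t)$ multiplies $t^j$ by $2^j-2$. Hence $\psi(t)=P(2t)-2P(t)$ for some polynomial $P$. The function $g=\sigma-P$ satisfies $g(2t)=2g(t)$, so $g(0)=0$ and
$$g(t)=\lim_{j\to\infty}2^jg(2^{-j}t)=t\,g'(0\pm)\qquad\text{for }\pm t>0.$$
This makes $\sigma$ exceptional, a contradiction.

A continuous function whose differences of order $2r$ vanish for all steps in $(0,1]$ is a polynomial, as one sees by mollifying it. So there are rationals $t_0$ and $h\in(0,1]$ with $\Delta_h^{2r}\Phi(t_0)\ne0$. The numbers $g_D=\Delta_h^{2r}\Phi_D(t_0)$ converge to this value, and are bounded away from zero for $D\ge C$.

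Define the coefficients $c_j$ by expanding
$$G(t,s)=g_D^{-1}\,\Delta_{hs}^r\Phi_D(t+st_0).$$
The nodes have scales $1+i/D$ and $2(1+i/D)$, and positions $t_0+lh$. The conditions (3) hold with $M\le C$.

It remains to prove
$$|\Delta_s^r\Phi_D(t)|\le C\big(s^2+|s|/D\big)\qquad(t\in\mathbb R,\ |s|\le1).\tag{10}$$
For $|t|\ge C$, this follows from (A2). For bounded $t$, an $r$th difference is a fixed combination of second differences, so it suffices to bound those.

For a continuous piecewise $C^2$ function $g$, the quantity $|\Delta_s^2g(t)|$ is at most $s^2\sup|g''|$ plus $|s|$ times the sum of the absolute jumps of $g'$. Both are taken over the interval between $t$ and $t+2s$.

Each kink $t'\ne0$ of $\psi$ contributes jumps of size at most $C/D$ to $\Phi_D'$, at the points $t'/(1+i/D)$. These points are at least $|t'|/(4D)$ apart, so at most $1+CD|s|$ of them lie in the interval. There are finitely many kinks, which proves (10). Taking $D=\lceil C/\eta\rceil$ gives (5).

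If $\sigma$ is $C^1$, it has no kinks. The same construction then works with $\sigma$ in place of both $\Phi$ and $\Phi_D$, and all $\rho_j=1$.

*Part (ii).* Take $r=2$ and $h=1$, so that $\chi:=\chi_1=\Delta_1^2\sigma$. For $q\ge2$, let $M_q=\sup_{\mathbb R}|\sigma^{(q)}|$. Cauchy's estimate gives
$$|\sigma^{(q)}(t)|\le(Cq)^qe^{-a|t|}.\tag{11}$$

For a lower bound, choose $t_1$ with $\sigma''(t_1)\ne0$. In $\Delta_{Cq}^{q-2}\sigma''(t_1)$, the terms other than $\pm\sigma''(t_1)$ total at most $\frac12|\sigma''(t_1)|$ when $C$ is large. Hence $M_q\ge(Cq)^{-q}$.

It follows that $(M_{2p}/M_p)^{1/p}\le Cp^3$. So we can fix $q$ with
$$p\le q<2p,\qquad M_{q+1}\le Cp^3M_q .$$

Let $X=\lceil Cp^2\rceil$ with $C$ large. By (11) and the lower bound, $g=\sigma^{(q)}$ satisfies $|g(t)|\le M_qe^{-a|t|/2}$ for $|t|\ge X$. Thus $|g(t_2)|=M_q$ at some $|t_2|<X$. Summation by parts gives
$$g(t_2)=\sum_{l=0}^{2X-1}(l+1)\,\Delta_1^2g(t_2+l)+(2X+1)\,g(t_2+2X)-2X\,g(t_2+2X+1).$$
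The last two terms total at most $M_q/2$ in absolute value. Since $\Delta_1^2g=\chi^{(q)}$, we have $|\chi^{(q)}|\ge M_q/(Cp^4)$ at some point of $[-X,3X]$.

Also $|\chi^{(q+1)}|\le4M_{q+1}\le Cp^3M_q$. So, with a larger $C$, the bound $|\chi^{(q)}|\ge M_q/(Cp^4)$ holds on an interval of length $1/(Cp^7)$ around that point.

Take as nodes all multiples of $\nu=1/\lceil Cp^8\rceil$ in $[-4X,4X]$, with $\rho_j=1$. This list does not depend on $q$. For large $C$, the interval just found contains $q+1$ consecutive nodes, the first being $t_*$. Hence
$$|\Delta_\nu^q\chi(t_*)|\ge\nu^qM_q/(Cp^4).$$
Give all other nodes coefficient zero, and define the remaining coefficients by expanding
$$G(t,s)=\frac{\Delta_{\nu s}^q\sigma(t+st_*)}{\Delta_\nu^q\chi(t_*)}.$$
The conditions (3) hold with $M\le2^{Cp^2}$. The numerator is at most $(\nu|s|)^qM_q$ in absolute value. For $|s|\le1$, we therefore have
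$$|G(t,s)|\le Cp^4|s|^q\le(C_0|s|)^p.\qquad∎$$
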